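\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, tikz}
\usepackage[round,comma]{natbib}

\newcommand{\G}{{\cal G}}
\newcommand{\D}{{\cal D}}
\newcommand{\Lm}{{\cal L}}
\newcommand{\M}{{\cal M}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\pa}{{\rm pa}}
\newcommand{\an}{{\rm an}}
\newcommand{\spo}{{\rm sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Statistical Equivalence for Ancestral Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that two maximal ancestral graphs generate the same discrete distributions, through the DAGs with latent and selection variables that they represent, if and only if they are Markov equivalent and agree on a set of directed edges that can be found in polynomial time.
\end{abstract}

\citet{zhao} describe Markov equivalence of maximal ancestral graphs (MAGs) by means of collider paths, on which every interior vertex is a collider. Single edges count as such paths. A collider path is \emph{minimal} when omitting interior vertices never leaves a collider path.

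\begin{theorem}\label{zzl} {\bf (Zhao, Zheng, Liu)}
The minimal collider paths of a MAG determine its Markov equivalence class, and are determined by it.
\end{theorem}

There can be superpolynomially many of these paths \citep{arsb}, but Markov equivalence can still be tested in polynomial time \citep{arsa,hu,wbl}. All these results compare conditional independences. In causal inference, however, a MAG stands for a family of DAGs with hidden variables, and such DAGs impose other constraints as well. One would like to know when no data can tell two of these families apart.

Recall the construction of \citet{rs}. Let $\D$ be a DAG with observed, latent and selection vertices $V$, $L$ and $S$. A path between $a,b\in V$ is \emph{inducing} if its non-colliders are latent and its colliders lie in $\an(\{a,b\}\cup S)$. The MAG of $\D$ joins $a$ and $b$ when there is such a path, and the edge has a tail at $a$ exactly when $a\in\an(\{b\}\cup S)$. Define
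\[
\Lm(\G)=\{P(X_V\mid X_S=1)\;:\;P\mbox{ factorizes according to a DAG whose MAG is }\G\},
\]
where the variables have arbitrary finite state spaces. We call $\G_1$ and $\G_2$ \emph{statistically equivalent} if $\Lm(\G_1)=\Lm(\G_2)$.

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[>=stealth]
\node (x) at (0,1.1) {$x$}; \node (s) at (0,-1.1) {$s$};
\node (z) at (-1.5,0) {$z$}; \node (u) at (0,0) {$u$}; \node (w) at (1.5,0) {$w$};
\foreach \n in {z,u,w} {\draw[->] (x)--(\n); \draw[<->] (s)--(\n);}
\draw[->] (u)--(z); \draw[->] (u)--(w);
\end{tikzpicture}
\hspace{1.5cm}
\begin{tikzpicture}[>=stealth]
\node (x) at (0,1.1) {$x$}; \node (s) at (0,-1.1) {$s$};
\node (z) at (-1.5,0) {$z$}; \node (u) at (0,0) {$u$}; \node (w) at (1.5,0) {$w$};
\foreach \n in {z,u,w} {\draw[->] (x)--(\n); \draw[<->] (s)--(\n);}
\draw[->] (z)--(u); \draw[->] (u)--(w);
\end{tikzpicture}
\end{center}
\vspace{-10pt}
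\caption{Markov equivalent MAGs that are not statistically equivalent.}
\label{five}
\end{figure}

Markov equivalence is not enough. In Figure \ref{five}, let $r,\sigma$ be independent bits and put $X_x=r$, $X_s=X_w=\sigma$, $X_u=r\sigma$, $X_z=0$. The left graph allows a latent parent common to $s,u,w$, so it generates this law. The right graph forbids confounding of $u$ and $w$. Informally, the case $r=1$ then shows that $\sigma$ is a function of the hidden causes of $u$, and when $r=0$ the vertex $w$ has no way to learn it. We show that obstructions of this kind are the only ones.

Consider first a \emph{directed} MAG $\G$, that is, one without undirected edges. A bi-directed edge is \emph{rigid} if it occurs in every directed MAG Markov equivalent to $\G$. An adjacent pair $uw$, or the edge joining it, is \emph{witnessed} if there are rigid edges $u\lra s\lra w$ for some $s$. To \emph{confound} $u\to w$ is to add $u\lra w$ alongside it. In the resulting graph, a path is \emph{forbidden} if it is a collider path between non-adjacent vertices $a,b$ with its interior in $\an(\{a,b\})$.

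A witnessed edge $u\to w$ is \emph{firm} if there is a set $C$ of at most two directed edges such that confounding $C$ creates no forbidden path, but confounding both $C$ and $u\to w$ does. The case $C=\emptyset$ gives the witnessed edges that are visible in the sense of \citet{zhang}.

Now let $\G$ be any MAG, and let $N$ be the set of endpoints of its undirected edges. From the induced subgraph $\G_N$ repeatedly delete a simplicial vertex (one whose remaining neighbours are pairwise adjacent) for as long as possible. Call the remaining set $N_0$ the \emph{core}. Order $N$ with the core first, followed by the deleted vertices from last to first. Join all pairs in the core, and direct all edges within $N$ along this order. The result $\G^d$ is a directed MAG (Lemma \ref{direct}), and the firm edges of $\G$ are defined to be those of $\G^d$. They avoid $N$, and the theorems hold for any choice of the order.

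\begin{theorem}\label{main}
Two MAGs are statistically equivalent if and only if they are Markov equivalent and have the same firm edges. This can be decided in polynomial time.
\end{theorem}

\begin{theorem}\label{order}
Let $\G_1$ and $\G_2$ be Markov equivalent MAGs. If every firm edge of $\G_1$ is a firm edge of $\G_2$, then $\Lm(\G_1)\subseteq\Lm(\G_2)$. Otherwise $\Lm(\G_1)$ contains a strictly positive distribution that is faithful to both graphs and is not a limit of distributions in $\Lm(\G_2)$.
\end{theorem}

Thus the two equivalences coincide on any class in which no triangle has two rigid edges. At the other extreme, we end with a class on $k+4$ vertices that contains $k!$ graphs with pairwise incomparable models.

Statistical indistinguishability is a theme of \citet{sgs}. The closest work compares individual latent variable DAGs. \citet{evans16} gives sufficient conditions for equality of their models, and \citet{evans23} studies when such a model is that of a DAG without latent variables. \citet{aws} determine the inclusion order for three observed variables, and partly for four. \citet{dai} characterize equivalence under linear non-Gaussian assumptions. That inequalities can separate individual DAGs with the same independences goes back at least to \citet{pearl}. This does not by itself separate two MAGs, since each may use any DAG it represents. The devices in our Lemmas \ref{swap} and \ref{resample} are versions of the rules for removing edges and splitting latent variables in \citet{evans16} and \citet{aws}.

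The proof attaches a signature to each maximal way of confounding a directed MAG. Propositions \ref{same} and \ref{separate} show that the signature is a complete invariant of the resulting model within a Markov equivalence class. Proposition \ref{transfer} shows that the firm edges determine which signatures occur. Selection variables are treated last.

\bigskip

Until Lemma \ref{direct} we fix a Markov equivalence class of directed MAGs and call its graphs \emph{members}. Following \citet{zs}, a member is \emph{loyal} if all its bi-directed edges are rigid. An edge $a\to b$ is \emph{covered} if $\pa(b)=\pa(a)\cup\{a\}$ and $\spo(a)=\spo(b)$, where $\spo$ denotes spouses. We use three known facts.
\begin{itemize}
\item[(F1)] For each member $\G$, some loyal member $\G^*$ contains all directed edges of $\G$ \citep[Proposition 2]{zs}.
\item[(F2)] Reversing a covered edge of a member gives a member. Any two loyal members are connected by a sequence of such reversals \citep[Lemma 2, Theorem 2 and its proof]{zs}.
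\item[(F3)] Let a member contain $t\lra s$, with $\pa(t)\subseteq\pa(s)$ and $\spo(t)\setminus\{s\}\subseteq\pa(s)\cup\spo(s)$. Suppose there is no collider path $\langle x,q_1,\ldots,q_k,t,s\rangle$ with all $q_i\in\pa(s)$ and $x$ not adjacent to $s$. Then replacing $t\lra s$ by $t\to s$ gives a member \citep[Theorem 3]{tian}.
\end{itemize}

Let $B$ be a set of adjacent pairs that contains the bi-directed edges of a member $\G$. Write $(\G,B)$ for the graph with the directed edges of $\G$ and a bi-directed edge for each pair in $B$, and put $B[v]=\{v\}\cup\{a:av\in B\}$. We call $B$ \emph{admissible} for $\G$ if $(\G,B)$ has no forbidden path, and \emph{maximal} if it is maximal among admissible sets.

If $B$ is admissible, the DAG obtained by replacing each pair in $B$ by a latent common parent has MAG $\G$. So $(\G,B)$ has the m-separations of every member. In any member, non-adjacent vertices are m-separated by their other ancestors. Both statements are from \citet[Section 4]{rs}, and together they give the following.
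\begin{itemize}
\item[(F4)] If $B$ is admissible for $\G$ and $\G'$ is any member, then $(\G,B)$ has no collider path between non-adjacent $a,b$ with its interior in $\an_{\G'}(\{a,b\})$.
\end{itemize}
We also use that a forbidden or inducing walk contains a path of the same kind, obtained by cutting out the parts between repeated vertices.

Let $\M(\G,B)$ be the set of laws of finite-valued systems
\[
X_v=f_v(X_{\pa(v)},\mbox{ the sources read by }v),\qquad v\in V.
\]
Here the \emph{sources} are finitely many independent finite-valued variables, and the vertices reading any one source must be pairwise joined in $B$. Lemma \ref{represent} will show that $\Lm(\G)$ is the union of the $\M(\G,B)$ over maximal $B$. For a configuration $\xi$, let $E_v(\xi)$ be the event $f_v(\xi_{\pa(v)},\cdot)=\xi_v$. It involves only sources read by $v$, and for every ancestral set $A$,
\begin{equation}\label{events}
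\{X_A=\xi_A\}=\bigcap_{v\in A}E_v(\xi).
\end{equation}

The \emph{signature} $\Sigma(\G,B)$ is the set of witnessed edges $u\to w$ of $\G$ with $uw\notin B$. We call $B$ \emph{closed} for $\G$ if
\[
u\to w\mbox{ and }uw\in B\quad\Longrightarrow\quad \pa(u)\subseteq\pa(w)\mbox{ and }B[u]\subseteq B[w].
\]
Intersections of closed sets are closed.

\begin{lemma}\label{closure} {\bf (Closure)}
Every maximal set is closed. An edge is firm in $\G$ if and only if it lies in $\Sigma(\G,B)$ for some maximal $B$.
\end{lemma}

\begin{proof}
Let $B$ be maximal, $u\to w$ and $uw\in B$. If $c\to u$, then $c$ is adjacent to $w$, since otherwise $c\to u\lra w$ is forbidden. As $\G$ is ancestral, $c\to w$. If $cu\in B$ and $c\ne w$, then likewise $c$ is adjacent to $w$. A forbidden path that used a new edge $c\lra w$ would become a forbidden walk of $(\G,B)$ on substituting $c\lra u\lra w$. Hence $cw\in B$ by maximality.

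If $u\to w$ is firm, extend the set $C$ of the definition to a maximal set. This set omits $uw$. Conversely, let a maximal $B$ omit $uw$, and take a shortest forbidden path in $(\G,B\cup\{uw\})$. Suppose it uses $a\lra b$, where $ab\in B$ and $a\to b$ in $\G$. If $a$ is an endpoint, use $a\to b$ instead. If $a$ is interior, the other edge of the path at $a$ must be $u\lra w$; otherwise closedness would let the path skip $a$. So at most two such edges remain, and they form the required set $C$.
\end{proof}

\begin{lemma}\label{swap} {\bf (Recomputation)}
Let $B$ contain the bi-directed edges of a member $\G$ and every pair on which $\G$ differs from a member $\G'$. Then $B$ is admissible, or maximal, for $\G$ if and only if it is so for $\G'$, and $\Sigma(\G,B)=\Sigma(\G',B)$. If $B$ is maximal, then $\M(\G,B)=\M(\G',B)$.
\end{lemma}

\begin{proof}
The same vertex sequences form collider paths in $(\G,B)$ and $(\G',B)$. So (F4) gives the claim about admissibility, for $B$ and for its supersets, and hence the claim about maximality. The signatures agree because the graphs agree outside $B$.

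Let $B$ be maximal, and take a system for $(\G,B)$. Put $R(v)=\{v\}\cup(\pa_{\G}(v)\setminus\pa_{\G'}(v))$. By closedness, every $a\in R(v)$ satisfies $\pa_{\G}(a)\subseteq R(v)\cup\pa_{\G'}(v)$ and $B[a]\subseteq B[v]$. So $X_v$ can be computed from $X_{\pa_{\G'}(v)}$ and the sources of $R(v)$. If $v$ and $v'$ now read a common source, there are $a\in R(v)$ and $a'\in R(v')$ with $a'\in B[a]\subseteq B[v]$. Then $v\in B[a']\subseteq B[v']$. Thus we have a system for $(\G',B)$ with the same solution. The reverse inclusion follows by symmetry.
\end{proof}

In particular, when $B$ is maximal we may always replace $(\G,B)$ by $(\G^*,B)$.

\begin{lemma}\label{resample} {\bf (Resampling)}
Let $\Gamma\subseteq V$, and let $W$ be the set of vertices outside $\Gamma$ that are joined in $B$ to a vertex of $\Gamma$. Suppose that the vertices of $W$ are pairwise joined in $B$, and that $\Gamma\cup\pa(\Gamma)\subseteq\pa(w)$ for all $w\in W$. Then deleting from $B$ the pairs between $\Gamma$ and $W$ does not change $\M(\G,B)$.
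\end{lemma}

\begin{proof}
Let $e$ be the vector of sources read in $\Gamma$. The event $E(\xi)=\bigcap_{v\in\Gamma}E_v(\xi)$ involves only $e$ and $\xi_{\Gamma\cup\pa(\Gamma)}$. Introduce a new source, read by $W$, that lists for each value of $\xi_{\Gamma\cup\pa(\Gamma)}$ a draw from the law of $e$ given $E(\xi)$. The entry is arbitrary if this event is null. Let each $w\in W$ use, in place of $e$, the entry selected by its parents.

Let $g(e,\xi)$ be the probability, over the remaining sources, that the original equations outside $\Gamma$ hold at $\xi$. By (\ref{events}), the probability of $\xi$ is $\Pr(E(\xi))\,{\mathbb E}[g(e,\xi)\mid E(\xi)]$ both before and after the change.
\end{proof}

We need two partitions of $V$. The \emph{districts} are the connected components of the rigid edges, and $B^\circ$ denotes the pairs of $B$ that lie inside a district. Every witnessed pair lies inside a district.

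The \emph{blocks} are the connected components of the pairs that form a covered edge in some loyal member. By (F2), edges between different blocks are the same in all loyal members. It follows that, in every loyal member, the vertices of a block have the same spouses and the same parents outside the block. Whether an edge inside a block is covered therefore depends only on the orientation of that block. So we may carry out just those reversals in (F2) that lie in chosen blocks. In particular, taking the orientation of some blocks from one loyal member and of the rest from another gives a loyal member.

A block is \emph{free} if its vertices meet no rigid edge. An edge inside a free block is not inside a district. Every edge inside any other block is witnessed.

\begin{lemma}\label{district} {\bf (Districts)}
Let $\G$ be loyal, and let $K$ be closed and admissible for $\G$.
\begin{itemize}
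\item[(a)] If $v\to w$ and $vw\in K\setminus K^\circ$, then $a\to w$ and $aw\in K$ for every $a$ in the district of $v$.
\item[(b)] Let $K'$ be closed for a loyal member that agrees with $\G$ inside districts. If $K'$ contains the witnessed pairs of $K$, then $K^\circ\subseteq K'$.
\item[(c)] If $C=C^\circ$ is admissible for $\G$ and contains $K^\circ$, then $K\cup C$ is admissible.
\item[(d)] $\M(\G,K)=\M(\G,K^\circ)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $v\to w$, $vw\in K$, and $a\lra v$ is rigid. Then $aw\in K$ by closedness, and $w\to a$ is impossible since $\G$ is ancestral. So either $a\to w$, or $a\lra w$ is rigid. In (a) the second case cannot occur, and induction along rigid paths proves the claim.

For (b), let $v\to w$ with $vw\in K^\circ$, and take a rigid path $v=v_0,v_1,\ldots,w$. Let $v_{j+1}$ be its first vertex that is not a parent of $w$. The same induction shows that $v_jw\in K$ and that $v_{j+1}\lra w$ is rigid. So $v_jw$ is witnessed and lies in $K'$. Closedness of $K'$ now gives $v_{j-1}w,\ldots,v_0w\in K'$ in turn.

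For (c), take a shortest forbidden path in $(\G,K\cup C)$. Suppose it uses $v\lra w$, where $vw\in K\setminus K^\circ$ and $v\to w$. If $v$ is interior, let $c$ be its other neighbour on the path. If $c\to v$, then $c\to w$. If $cv\in K$, then $cw\in K$. If $cv\in C$, then $cw\in K$ by (a). In each case the path could skip $v$. So $v$ is an endpoint, and we may use $v\to w$ instead. This leaves a forbidden path in $(\G,C)$, a contradiction.

For (d), order the districts by their last vertices in a topological order. In (a), the district of $w$ comes after that of $v$. We apply Lemma \ref{resample} to the districts in order. When $\Gamma$ is reached, the remaining pairs that leave $\Gamma$ end in later districts. By (a) and closedness, each outer endpoint has all of $\Gamma\cup\pa(\Gamma)$ as parents. Any two outer endpoints are joined in $K$, by a pair not yet deleted. So the lemma applies.
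\end{proof}

\begin{lemma}\label{free} {\bf (Free blocks)}
Let the loyal members $\G$ and $\G'$ differ only inside free blocks, and let $C=C^\circ$ be admissible for $\G$. Then $C$ is admissible for $\G'$, and $\M(\G,C)=\M(\G',C)$.
\end{lemma}

\begin{proof}
It suffices to treat the reversal of one covered edge $a\to b$ in a free block. No pair of $C$ meets $a$ or $b$. So in (\ref{events}) these vertices contribute a factor $p(\xi_a\mid\xi_{\pa(a)})\,p(\xi_b\mid\xi_a,\xi_{\pa(a)})$, which can be factorized in the other order. The models are therefore equal.

A collider path that properly contains $a\to b$ has the form $a\to b\leftarrow c$, and $c$ is adjacent to $a$. The corresponding statement holds after the reversal. So the collider paths between non-adjacent vertices do not change, and (F4) gives admissibility.
\end{proof}

In the three propositions below, $\Sigma_i$ stands for $\Sigma(\G_i,B_i)$.

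\begin{proposition}\label{same}
Let $B_i$ be maximal for the member $\G_i$, $i=1,2$. If $\Sigma_2\subseteq\Sigma_1$, then $\Sigma_1=\Sigma_2$ and $\M(\G_1,B_1)=\M(\G_2,B_2)$.
\end{proposition}

\begin{proof}
We may assume that both members are loyal. Let $\G'$ agree with $\G_2$ in the free blocks and with $\G_1$ elsewhere. A pair on which $\G'$ and $\G_2$ differ is witnessed, and is directed oppositely in $\G_1$ and $\G_2$. Its edge in $\G_2$ is not in $\Sigma_1$, hence not in $\Sigma_2$, so the pair lies in $B_2$. By Lemma \ref{swap} we may replace $\G_2$ by $\G'$. The two members now differ only in free blocks.

Since $\Sigma_2\subseteq\Sigma_1$, every witnessed pair of $B_1$ is in $B_2$. Lemma \ref{district}(b) gives $B_1^\circ\subseteq B_2^\circ$. By Lemmas \ref{free} and \ref{district}(c), $B_1\cup B_2^\circ$ is admissible for $\G_1$, so $B_1^\circ=B_2^\circ$ by maximality. The signatures are then equal, and the models are equal by Lemmas \ref{district}(d) and \ref{free}.
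\end{proof}

\begin{proposition}\label{transfer}
Let $B_1$ be maximal for $\G_1$, and suppose every edge of $\Sigma_1$ is a firm edge of the member $\G_2$. Then $\Sigma_2=\Sigma_1$ for some $B_2$ that is maximal for $\G_2$.
\end{proposition}

\begin{proof}
Assume that $\G_1$ is loyal. Let $\G'$ agree with $\G_1$ in the free blocks and with $\G_2^*$ elsewhere. A pair on which $\G'$ and $\G_1$ differ is witnessed, and its edge in $\G_1$ does not occur in $\G_2$. That edge is therefore not in $\Sigma_1$, so the pair lies in $B_1$. By Lemma \ref{swap}, $B_1$ is maximal for $\G'$. By Lemma \ref{free}, $B_1^\circ$ is admissible for $\G_2^*$.

Let $K$ be the intersection of all maximal sets of $\G_2$. Each of them is maximal for $\G_2^*$, so $K$ is closed and admissible for $\G_2^*$. A witnessed pair outside $B_1$ carries a firm edge of $\G_2$, so it lies outside $K$ by Lemma \ref{closure}. Lemma \ref{district}(b) now gives $K^\circ\subseteq B_1^\circ$. By Lemma \ref{district}(c), $K\cup B_1^\circ$ is admissible for $\G_2^*$, and by Lemma \ref{swap} it is admissible for $\G_2$.

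Extend it to a maximal set $B_2$. If $u\to w$ is in $\Sigma_2$, then $uw\notin B_1$, so $\Sigma_1$ contains $u\to w$ or $w\to u$. It contains the former, because its edges occur in $\G_2$. Thus $\Sigma_2\subseteq\Sigma_1$, and Proposition \ref{same} applies.
\end{proof}

\bigskip

To separate different signatures, we first locate the pattern of Figure \ref{five} in a general graph.

\begin{lemma}\label{switch} {\bf (Switch)}
Let $u\to w$ be a witnessed edge of a loyal member, and suppose every spouse of $u$ is adjacent to $w$. Then there are a common spouse $s$ of $u$ and $w$, a collider path $\langle x,q_1,\ldots,q_k,t,s\rangle$ with $k\ge0$, and a directed path from $t$ to $u$ (possibly $t=u$), such that:
\begin{itemize}
\item[(i)] $x$ is not adjacent to $s$, each $q_i$ is a parent of $s$, and each vertex of the directed path is a spouse of $s$;
\item[(ii)] the edges of both paths are the same in all loyal members;
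\item[(iii)] $\an(\{x,s\})$ contains no descendant of $t$ and no child of $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a topological order, and let $s$ be the last common spouse of $u$ and $w$. Let $T$ be the set of vertices from which a directed path, possibly trivial, leads to $u$ within $\spo(s)$.

We claim that no $t\in T$ has a spouse $y$ that is a proper descendant of $s$. If $t=u$, then $y$ is adjacent to $w$. The edge $y\to w$ would make $s$ an ancestor of its spouse $w$, and $w\to y$ would make $u$ an ancestor of its spouse $y$. So $y\lra w$, contrary to the choice of $s$. If $t\ne u$, the path $u\lra s\lra t\lra y$ has its interior in $\an(\{u,y\})$, so $u$ and $y$ are adjacent. The edge $u\to y$ contradicts $t\lra y$, and $y\to u$ contradicts $s\lra u$. So $u\lra y$, which has just been excluded.

Let $t$ be the first vertex of $T$, and suppose that no collider path as in (i) ends in $t,s$. The case $k=0$ shows that every parent of $t$, and every spouse of $t$ other than $s$, is adjacent to $s$. None of them is a child of $s$, by ancestrality and the claim. No parent of $t$ is a spouse of $s$, by the choice of $t$. So (F3) applies, contradicting the rigidity of $t\lra s$.

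Take a shortest such collider path. Then $x$ is not in the block of its neighbour on the path. For $k=0$ this holds because $x\notin\spo(s)$, and for $k\ge1$ because otherwise the path could skip $q_1$. Next take a directed path from $t$ to $u$ within $\spo(s)$. From each maximal run of consecutive vertices in one block, keep only the last. Since a block shares its outside parents, we obtain a directed path whose edges join different blocks. Its first vertex lies in $T$ and in the block of $t$, so it can replace $t$ on the collider path. This gives (i) and (ii).

For (iii), note that $t\notin\an(s)$. Also $t\notin\an(x)$, since otherwise the collider path would be forbidden. It remains to show that $s\notin\an(x)$. If $k\ge1$, then $s\in\an(x)$ gives $q_1\in\an(x)$, contrary to the arrowhead at $q_1$. If $k=0$ and $x\to t$, it gives $s\in\an(t)$. If $k=0$ and $x\lra t$, it contradicts the claim.
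\end{proof}

One distribution must defeat all rival signatures at once, so we run several switches side by side. The outputs of one switch could in principle be used to simulate another. Making all signals rare prevents this.

\begin{proposition}\label{separate}
Let $B_1$ be maximal for $\G_1$. Some $P\in\M(\G_1,B_1)$ has a neighbourhood that is disjoint from $\M(\G_2,B_2)$ for every member $\G_2$ and maximal $B_2$ with $\Sigma_2\ne\Sigma_1$. Under $P$, the variables at vertices that meet no rigid edge are mutually independent.
\end{proposition}

\begin{proof}
We may restrict attention to loyal members. Consider one rival $(\G_2,B_2)$. By Proposition \ref{same} there is an edge $u\to w$ in $\Sigma_2\setminus\Sigma_1$. Either $w\to u$ in $\G_1$, so that $u$ and $w$ share a block, or $u\to w$ in $\G_1$ and $uw\in B_1$. In both cases every spouse of $u$ is adjacent to $w$. Apply Lemma \ref{switch} in $\G_2$.

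Take independent bits $r_0,\ldots,r_k,\sigma$, each equal to $1$ with probability $\varepsilon$, and put
\[
Y_x=r_0,\qquad Y_{q_i}=r_{i-1}+r_i \bmod 2,\qquad Y_u=r_k\sigma,\qquad Y_s=Y_w=\sigma .
\]
Put $Y_v=r_k$ at the vertices $v\neq u$ of the directed path, and $Y_v=0$ elsewhere. By (i), no vertex is assigned twice.

The law of $Y$ is in $\M(\G_1,B_1)$. Indeed, by (ii) both paths occur in $\G_1$. Each $r_i$ is passed along the corresponding edge of $\langle x,q_1,\ldots,q_k,t\rangle$, as a shared source or as the value of $x$, and $r_k$ is relayed to $u$. If $uw\in B_1$, then $\sigma$ is a source read by $u,s,w$. Otherwise it is read by $s,w$, and $u$ obtains it from its parent $w$.

Do this independently for each rival. Let $X_v$ list the resulting values $Y_v$, and let $P\in\M(\G_1,B_1)$ be the law of $X$. A vertex that meets no rigid edge can only play the part of $x$, which gives the independence claim.

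Return to one rival, and let $A=\an_{\G_2}(\{x,s\})$. For $i,j\in\{0,1\}$, let $\xi^{ij}$ be the value of $X$ when this rival's bits are $r_0=\cdots=r_k=i$ and $\sigma=j$, and all other bits are $0$. Let $m$ be the total number of bits, and put $\delta=2m\varepsilon$. For small $\varepsilon$, the distribution $Q=P$ satisfies
\begin{align}
Q(X=\xi^{00})&>1-\delta,\label{c1}\\
Q(X=\xi^{ij}\mid X_A=\xi^{ij}_A)&>1-\delta\quad\mbox{for all }i,j,\label{c2}\\
(1-2\delta)\,Q(X=\xi^{01})&>4\delta^2.\label{c3}
\end{align}
Here (\ref{c2}) holds because $X_A$ determines this rival's bits, while the other bits are independent of them and all vanish with probability at least $1-m\varepsilon$. Condition (\ref{c3}) holds because $P(X=\xi^{01})\ge\varepsilon(1-m\varepsilon)$. These conditions are open. It therefore suffices to show that no $Q\in\M(\G_2,B_2)$ satisfies them.

Take a system for such a $Q$. Let $\Delta$ be the component of $s$ in the graph that $B_2$ induces on $A$. Then $x\notin\Delta\cup\pa(\Delta)$, since otherwise a forbidden path joins $x$ and $s$. Let $\alpha$ be the vector of sources read in $A\setminus\Delta$, and let $\beta$ consist of all other sources. The vertices of $\Delta$ read only sources in $\beta$.

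By (iii), the four configurations $\xi_A^{ij}$ differ only at $x$, which records $i$, and at $s$, which records $j$ and has no child in $A$. Splitting (\ref{events}) into $A\setminus\Delta$ and $\Delta$ therefore gives
\[
\{X_A=\xi_A^{ij}\}=\{\alpha\in I_i\}\cap\{\beta\in J_j\}
\]
for certain sets $I_0,I_1,J_0,J_1$. Draw $\alpha_0,\alpha_1,\beta$ independently, where $\alpha_i$ has the law of $\alpha$ given $\alpha\in I_i$. By (\ref{c2}), given $\beta\in J_j$, the sources $(\alpha_i,\beta)$ produce $\xi^{ij}$ with probability greater than $1-\delta$. Consider the events
\[
F_u=\{(\alpha_1,\beta)\in E_u(\xi^{11})\},\qquad F_w=\{(\alpha_0,\beta)\in E_w(\xi^{01})\}.
\]
They are independent: they use different copies of $\alpha$, and since $uw\notin B_2$ they use disjoint sources in $\beta$.

Given $\beta\in J_1$, each event has probability greater than $1-\delta$. Hence
\[
\Pr(F_u\cap F_w)\ge(1-2\delta)\Pr(\beta\in J_1)\ge(1-2\delta)\,Q(X=\xi^{01})>4\delta^2 .
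\]
On the other hand, $\xi^{10}$ and $\xi^{11}$ agree on $\pa(u)$ and differ at $u$, so $E_u(\xi^{10})$ and $E_u(\xi^{11})$ are disjoint. Thus $\Pr(F_u\mid\beta\in J_0)<\delta$. By (\ref{c1}), $\Pr(\beta\notin J_0)<\delta$, so $\Pr(F_u)<2\delta$. In the same way, $\xi^{00}$ and $\xi^{01}$ agree on $\pa(w)$ and differ at $w$, so $\Pr(F_w)<2\delta$. This contradicts independence.
\end{proof}

\bigskip

We now return to arbitrary MAGs and the DAGs that they represent.

\begin{lemma}\label{direct} {\bf (Undirected edges)}
For every MAG $\G$, the graph $\G^d$ is a directed MAG. If $\G_1$ and $\G_2$ are Markov equivalent, then they have the same core, and $\G_1^d$ and $\G_2^d$ are Markov equivalent.
\end{lemma}

\begin{proof}
No vertex of $N$ has an arrowhead in $\G$, so $\G^d$ is ancestral. In $\G^d$ a vertex of $N$ has no spouses, and its parents are pairwise adjacent. It is therefore not interior to any collider path with non-adjacent endpoints. So vertices that are non-adjacent in $\G^d$ are joined by the same collider paths in $\G$ and $\G^d$. Vertices outside $N$ have the same descendants in both graphs, so $\G^d$ is maximal. Its minimal collider paths are its edges, together with those minimal collider paths of $\G$ whose endpoints are not both in $N_0$. By Theorem \ref{zzl}, it remains to compare the cores.

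The core contains every subset of $N$ that induces a graph without simplicial vertices, since no vertex of such a subset can be the first of them to be deleted. Let $N_0$ be the core of $\G_1$. If some vertex of $N_0$ has an arrowhead in $\G_2$, choose one with no child in $N_0$. All its edges within $N_0$ point into it, and it has two non-adjacent neighbours in $N_0$. This is an unshielded collider absent from $\G_1$, which is impossible. So $N_0$ induces the same undirected graph in $\G_2$ and lies in the core of $\G_2$. The cores are equal by symmetry.
\end{proof}

We say that a law \emph{factorizes} over an undirected graph if it is a product of non-negative functions of complete sets.

\begin{lemma}\label{represent} {\bf (Representation)}
$P\in\Lm(\G)$ if and only if $P\in\M(\G^d,B)$ for some maximal $B$ and the margin of $P$ on $N_0$ factorizes over $\G_{N_0}$.
\end{lemma}

\begin{proof}
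Let $P$ arise from a DAG $\D$ with MAG $\G$, and put $U=V\cap\an_{\D}(S)$. Then $N\subseteq U$, and no vertex of $U$ has an arrowhead in $\G$. In the moral graph of $\an_{\D}(S)$, let $\Lambda_j$ be the components induced by the latent vertices, and let $\partial_j$ be the set of neighbours of $\Lambda_j$ in $U$. A moral path with latent interior expands to a walk in $\D$ whose non-colliders are latent and whose colliders lie in $\an(S)$. So each $\partial_j$ is complete in $\G$, and moral neighbours in $U$ are adjacent in $\G$. Summing out the $\Lambda_j$ shows that the margin on $U$ factorizes over $\G_U$. Summing out the simplicial vertices in order of deletion shows that it also factorizes according to the DAG $\G^d_U$, and that the margin on $N_0$ factorizes over $\G_{N_0}$.

Given $X_U$ and $X_S=1$, the $X_{\Lambda_j}$ are independent, with laws depending only on $X_{\partial_j}$. We may thus generate $P$ in three steps, using fresh noise for each mechanism. First generate $X_U$ along $\G^d_U$, then each $X_{\Lambda_j}$ from $X_{\partial_j}$, and then the variables outside $\an(S)$ as in $\D$. Eliminate the latent variables by substitution.

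If the equation for $v\notin U$ involves $X_a$, then $\D$ has an inducing walk between $a$ and $v$, and $a\in\an(\{v\}\cup S)$. So $a\to v$ in $\G$. If two equations share a noise variable, their vertices lie outside $U$ and are joined by an inducing walk that points into both. Let $B$ consist of these pairs and the bi-directed edges of $\G$. Then $P\in\M(\G^d,B)$.

We check that $B$ is admissible. If an edge of $\G$ has an arrowhead at $v$, its inducing path in $\D$ points into $v$; otherwise $v$ would be an ancestor of $S$ or of the other endpoint. A forbidden path in $(\G^d,B)$ has no interior vertex in $U$, as in Lemma \ref{direct}. Its interior vertices are therefore ancestors of its endpoints in $\D$. Replacing each edge by its inducing walk gives an inducing walk between vertices that are not adjacent in $\G$, a contradiction. So $B$ is admissible and extends to a maximal set.

Conversely, let $P\in\M(\G^d,B)$ with $B$ maximal, and let the margin on $N_0$ factorize. Apply Lemma \ref{resample} to the single vertices $v\in N$ in their order. At each step, the remaining pairs at $v$ join it to its children, and closedness gives the hypotheses. We obtain an admissible $B'$ that avoids $N$, with $P\in\M(\G^d,B')$. The margin on $N$ then factorizes over $\G_N$, since each deleted vertex forms a complete set with its parents.

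Form $\D$ from the directed edges of $\G$. Add a latent parent for each set of two or more vertices pairwise joined in $B'$, and a binary selection child for each maximal complete set of $\G_N$. Make $X_N$ uniform, take the selection probabilities proportional to the factors, and keep the equations outside $N$. This generates $P$. An inducing path through a selection vertex has only two edges, because vertices of $N$ have no parents in $\D$. Any other inducing path between vertices not adjacent in $\G$ would give a forbidden path in $(\G^d,B')$; its endpoints cannot both lie in $N$. As $V\cap\an(S)=N$, the MAG of $\D$ is $\G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
By Lemma \ref{direct}, $\G_1^d$ and $\G_2^d$ are members of one class, and the condition on the core in Lemma \ref{represent} is the same for both.

Suppose every firm edge of $\G_1$ is firm in $\G_2$, and let $B_1$ be maximal for $\G_1^d$. By Lemma \ref{closure} and Propositions \ref{transfer} and \ref{same}, $\M(\G_1^d,B_1)=\M(\G_2^d,B_2)$ for some maximal $B_2$. Lemma \ref{represent} gives $\Lm(\G_1)\subseteq\Lm(\G_2)$.

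Otherwise, by Lemma \ref{closure}, some maximal $B_1$ has a signature that no maximal set of $\G_2^d$ has. Take $P$ from Proposition \ref{separate}. Its variables on the core are independent, so $P\in\Lm(\G_1)$, and a neighbourhood of $P$ misses $\Lm(\G_2)$. Choose a DAG with MAG $\G_1$ that generates $P$, giving every variable at least two states. Almost all its parameter values are positive and faithful \citep{meek}. Almost all remain faithful to $\G_1$ given the particular value $X_S=1$: each dependence is the non-vanishing of a polynomial for some value of $X_S$, and the values can be relabelled. A small perturbation of the parameters gives the required distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every distribution in $\Lm(\G)$ is Markov to $\G$, and some are faithful. So statistical equivalence implies Markov equivalence, and the criterion follows from Theorem \ref{order}.

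Markov equivalence can be tested in polynomial time \citep{arsa}, and $\G^d$ can be constructed in polynomial time. The rigid edges are those with two invariant arrowheads, which the polynomial-time orientation rules of \citet{arsz} find. The firm edges are then found by confounding each set of at most three edges and looking for a forbidden path. This takes one reachability computation for each non-adjacent pair.
\end{proof}

Finally we show how far apart the two equivalences can be. Let $K$ be a set of $k$ vertices with a total order $<$. Let $\G_<$ have vertex set $K\cup\{x,s,w,z\}$ and edges
\[
x\to v\lra s\quad(v\in K\cup\{w,z\}),\qquad w\leftarrow a\to z\quad(a\in K),\qquad a\to b\quad(a<b).
\]
For $k=1$ this is the left graph of Figure \ref{five}. The only non-adjacent pairs are $xs$ and $wz$. Apart from the edges, the minimal collider paths are the $\langle x,v,s\rangle$ and $\langle w,s,z\rangle$. So the $k!$ graphs $\G_<$ are Markov equivalent MAGs.

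All edges at $s$ are rigid. The paths just listed fix every mark on these edges except the mark at $s$ on its edge to $a\in K$. In every member, $a$ is a non-collider on $\langle w,a,z\rangle$, hence a parent of $w$ or $z$, and this excludes $s\to a$. Thus each edge $a\to b$ inside $K$ is witnessed.

Confounding $a\to w$ and $b\to z$ creates no forbidden path, since $s$ has no children and $x,s$ have no parents. Confounding $a\to b$ as well creates $w\lra a\lra b\lra z$. So every edge inside $K$ is firm, and by Theorem \ref{order} the $k!$ models $\Lm(\G_<)$ are pairwise incomparable. In the same way $C=\{a\to w\}$ shows that $a\to z$ is firm, which proves the claim made for Figure \ref{five}.

Two questions are not settled here. The distributions of Proposition \ref{separate} may need more than two states per variable, and we do not know whether binary variables always suffice. Also, Theorem \ref{order} describes inclusion only between Markov equivalent graphs.

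\end{document}
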